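# A Sharp Distance-Decay Threshold for Uncapacitated Barge Container Ship Routing with Perturbed Call Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of calling ports for a barge line under a constraint on the turnaround time. This problem is strongly NP-hard even when ship capacity, container balancing and handling times play no role. For that uncapacitated problem, with bounded integer stand-by times, we determine how fast traffic must fall with distance for small perturbations to remove the hardness. Suppose that the margin earned between two inland ports $d$ positions apart is at most $\kappa d^{-\alpha}$, and that the cost of each of the $n$ optional calls carries independent standard Gaussian noise.

If $\alpha\ge 3/2$, then for every fixed $\kappa$, with high probability, the node-based LP relaxation has at most $(\log n)^{1+o(1)}$ fractional call variables, and a polynomial-time algorithm finds an optimal route for every turnaround time. If $\alpha<3/2$ and $\kappa$ is a large constant, the relaxation can have $\Omega(n)$ fractional call variables, and no such algorithm exists unless NP = RP. For the model with capacities and empty containers, we bound the number of fractional calls in terms of the number of constraints with a nonzero dual price.

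*Keywords:* Integer Linear Programming, Barge Container Ship Routing, Smoothed Analysis, Quadratic Knapsack, Imry–Ma Argument

## 1. Introduction

A barge operator who plans a liner service has to decide at which river ports to stop. Each call costs money and time, and cargo between two ports is carried only if both are called. Alfandari, Davidović, Furini, Ljubić, Maraš and Martin [3] formalized this as the Barge Container Shipping Problem (BCSP) and modeled it with one binary variable per call.

Their findings point in opposite directions. The turnaround constraint alone makes the problem strongly NP-hard. Yet their LP bound is within 1% of the optimum on all but one of the benchmark instances with splittable demand, and these instances are solved in seconds. We ask which property of a river can make such a model tight and the problem tractable.

We work under three assumptions:

1. The margin available between two inland ports is bounded by a power $d^{-\alpha}$ of their distance, as in gravity models of freight demand. Distance is counted in positions along the route.
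2. Traffic to and from the two end ports is unrestricted.
3. Call costs are subject to independent Gaussian perturbations of a fixed, arbitrarily small size.

Distance decay alone does not help, since any hard instance can be scaled down until it satisfies Assumption 1. Noise alone does not help either, as Theorem 1 shows. Their combination depends on the exponent. For $1<\alpha<2$, a stretch of $\ell$ ports is tied to the rest of the river by margins of order $\ell^{2-\alpha}$, while its total cost fluctuates by $\sqrt\ell$. These quantities balance at $\alpha=3/2$.

**Contributions.** Our main results concern *core instances*, which are capacity-unconstrained and have no leasing costs, storage costs or handling times. The NP-hardness proof of [3] uses instances of this kind. For core instances with bounded integer stand-by times, we prove that $3/2$ is the exact threshold, and that the threshold itself is on the tractable side.

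- For $\alpha\ge3/2$, with high probability, every optimal LP solution has at most $(\log n)^{1+o(1)}$ fractional calls (Theorem 2). Every optimal route is within $(\log n)^{2+o(1)}$ calls of a route obtained from a minimum cut (Theorem 3). An optimal route is found in polynomial time (Theorem 4).
- For $\alpha<3/2$ and noise of small constant size, four fifths of the calls can be fractional. Moreover, unless NP = RP, no polynomial algorithm gets within an additive $\sqrt n$ of the optimum (Theorem 1).

Theorem 2 also covers the model with capacities, handling times and empty containers, where it is informative if few constraints have nonzero dual prices. The algorithm is for core instances only. All results are asymptotic, and their constants are too large to predict running times on rivers with 25 ports.

Section 2 reviews earlier work. Section 3 defines the problem and proves hardness below the threshold. Section 4 analyzes the relaxation and the optimal routes, Section 5 gives the algorithm, and Section 6 lists open questions.

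## 2. Related Work

**Port selection.** Route design with a fixed port order goes back to Rana and Vickson [18]. The barge variant with empty containers was studied in [16] and [3]. Besides proving NP-hardness, [3] shows that the node-based model is integral once the time, capacity and balancing constraints are all dropped. Our results lie between these two theorems.

**Quadratic knapsack problems.** A core instance is a quadratic knapsack problem and includes densest $k$-subgraph. The latter has an $O(n^{1/4+\varepsilon})$-approximation [5] and, under the Exponential Time Hypothesis, is hard to approximate within an almost polynomial factor [15]. Parametric minimum cuts [13] solve such problems for certain right-hand sides [17], but consecutive solvable values may be far apart. Schauer [20] showed that a simple heuristic is asymptotically optimal on dense instances with independent random profits. In our setting, the quadratic coefficients are adversarial and we seek the exact optimum.

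**Smoothed analysis.** The perturbation model is that of Spielman and Teng [21]. Beier and Vöcking [4] characterized smoothed polynomial complexity for binary problems with a perturbed linear objective. Their theorem does not apply here, because the quadratic part of our objective is unperturbed. Lemma 4 is in the spirit of their isolation bounds. Polynomial branch-and-bound trees for random integer programs with a fixed number of constraints were obtained in [8]. Our exchange argument uses a classical pigeonhole lemma, as do proximity results for linear objectives such as [12].

**Random fields.** The comparison of $\ell^{2-\alpha}$ with $\sqrt\ell$ is the Imry–Ma argument of statistical mechanics, and the exponent $3/2$ is well known there. For the translation-invariant long-range Ising chain in a random field, Aizenman and Wehr [2] proved uniqueness of the Gibbs state when $\alpha\ge3/2$. Long-range order for $1<\alpha<3/2$ was proved in part in [6] and in full in [9]. Quantitative results for short-range systems appear in [1, 7, 10].

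Lemma 1 adapts the integration argument of [2] and the iteration over scales of [1]. The hard instances use Dyson's hierarchical couplings [11], whose random-field version was studied in [19]. These works do not address optimization under a knapsack constraint. For that purpose we need a statement about all low-cost modifications of the optimum simultaneously, which is Proposition 1.

## 3. Notation and Problem Definition

### 3.1. Problem Definition

Fix the last port of a core instance, and number the optional outbound and inbound calls $V=\{1,\dots,n\}$ in sailing order. It is optimal to move no empty containers and to carry all demand between called ports. The remaining input is:

- $R_{ij}=R_{ji}\ge0$: total margin of the cargo between calls $i$ and $j$, which is zero for calls in opposite directions;
- $a_i\in\mathbb R$: margin between call $i$ and the two end ports, less the nominal cost of the call;
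- $T_i\in\{1,\dots,\bar T\}$: stand-by time of call $i$, where $\bar T$ is a constant.

The instance has *decay* $(\alpha,\kappa)$ if $R_{ij}\le\kappa|i-j|^{-\alpha}$ for all $i\neq j$. After these data are chosen, independent standard Gaussians $g_i$ are drawn and revealed. Noise with another standard deviation amounts to another value of $\kappa$. Up to a constant, a set $S\subseteq V$ of calls earns

$$f(S)=\sum_{i\in S}(a_i+g_i)+\sum_{\{i,j\}\subseteq S}R_{ij}$$

and takes time $T(S)=\sum_{i\in S}T_i$.

**Definition 1 (Port selection).** *For an integer $\tau$, the problem $\mathrm{PS}(\tau)$ is to maximize $f(S)$ subject to $T(S)=\tau$.*

The bunker, charter and idling costs and the turnaround constraints depend only on the last port and on $T(S)$. Solving $\mathrm{PS}(\tau)$ for all $\tau$ and all last ports therefore solves the core instance. Conversely, every instance of $\mathrm{PS}(\tau)$ arises from a core instance whose inbound calls are prohibitively expensive.

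The node-based relaxation $\mathrm{LP}(\tau)$ is

$$\max\ \sum_i(a_i+g_i)x_i+\sum_{i<j}R_{ij}b_{ij}\quad\text{s.t.}\quad \sum_iT_ix_i=\tau,\quad 0\le b_{ij}\le \min(x_i,x_j),\quad x\in[0,1]^n .$$

With $b$ chosen optimally, its objective equals

$$\int_0^1 f(\{i:x_i>t\})\,dt. \tag{1}$$

Throughout, $n$ is sufficiently large. The letter $C$ denotes constants that depend only on $\kappa$ and $\bar T$ and may change from line to line. Running times count arithmetic operations. A *block* of length $2^j$ is a set of the form $\{u2^j+1,\dots,(u+1)2^j\}$.

### 3.2. Modifications of the Unconstrained Optimum

The function $f$ is supermodular. Its maximizer $S_0$ is almost surely unique and can be found by a minimum cut. It grows when any linear coefficient increases [22]. We ignore ties that have probability zero.

The *loss* of a set $X$ is $d(X)=f(S_0)-f(S_0\triangle X)\ge0$. A set is *one-sided* if it is contained in $S_0$ or in $V\setminus S_0$. For disjoint $X,Y$, let $R(X,Y)=\sum_{i\in X,j\in Y}R_{ij}$. Expanding $f$ gives

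$$|d(X\cup Y)-d(X)-d(Y)|\le R(X,Y). \tag{2}$$

The difference in (2) equals $-R(X,Y)$ if $X\cup Y$ is one-sided. It equals $+R(X,Y)$ if $X\subseteq V\setminus S_0$ and $Y\subseteq S_0$.

Complementing all sets preserves the form of $f$, the $R_{ij}$ and the law of the noise. Probability bounds for one-sided sets therefore need only be proved for subsets of $V\setminus S_0$, at the cost of a factor two.

For a half-integer $c$, put $\pi_c(X)=\sum_{x\in X}|x-c|^{-3/4}$. If the decay is $(3/2,\kappa)$ and $c$ separates $X$ from $Y$, then

$$R(X,Y)\le\kappa\,\pi_c(X)\,\pi_c(Y). \tag{3}$$

For any integer $x$, the average of $|x-c|^{-3/4}$ over $\ell$ consecutive half-integers $c$ is at most $C\ell^{-3/4}$.

### 3.3. NP-hardness

**Theorem 1.** *For every $\alpha<3/2$ there is a constant $\kappa$ such that the following holds for instances with decay $(\alpha,\kappa)$, all $T_i=1$, and $\tau=n/2$.*

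*(a) For every large power of two $n$, there is an instance for which, with probability at least $1-1/n$, every optimal solution of $\mathrm{LP}(\tau)$ has at least $4n/5$ fractional $x_i$. If $\alpha>1$, the additive integrality gap of this instance is $\Omega(n^{2-\alpha})$.*

*(b) Suppose a polynomial-time algorithm returns, for every instance and with probability at least $2/3$ over the noise, a feasible set within $\sqrt n$ of the optimum. Then NP = RP.*

*Proof.* Lowering $\alpha$ enlarges the class of instances, so assume $1<\alpha<3/2$. Encode $S$ by $\sigma\in\{\pm1\}^n$. Up to an additive constant, $\sum g_i\sigma_i+\sum_{i<j}K_{ij}\sigma_i\sigma_j$ equals $2f(S)$ for $R_{ij}=2K_{ij}$ and $a_i=-\sum_jK_{ij}$.

For a power of two $L$ and a large constant $\gamma$, define on $L$ calls

$$H(\sigma)=\sum_ig_i\sigma_i+\gamma\sum_Q|Q|^{-\alpha}\Big(\sum_{i\in Q}\sigma_i\Big)^2,$$

where $Q$ runs over the blocks of length at least two. Its couplings satisfy $0\le K_{ij}\le4\gamma|i-j|^{-\alpha}$.

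Let $F_L(y)$ be the maximum of $H/L$ over all $\sigma$ with mean $y$. Its expectation $\bar F_L(y)$ is an even function. Since $F_L(y)$ is $L^{-1/2}$-Lipschitz in $g$, Gaussian concentration gives

$$\max_y|F_L(y)-\bar F_L(y)|\le\varepsilon_L:=10\sqrt{\log(2L)/L},$$

both in expectation and with probability at least $1-L^{-2}$.

Put $c_L=\gamma L^{1-\alpha}$. Let $y_L\geq0$ maximize $\bar F_L$, with maximum $\bar F_L^*$. Splitting the calls into two halves gives

$$\bar F_{2L}(y_L)\ge\bar F_L^*+c_{2L}y_L^2,\qquad \bar F_{2L}(y)\le\bar F^*_L+\varepsilon_L+c_{2L}y^2\quad\text{for all }y.$$

Hence $y_{2L}^2\ge y_L^2-\varepsilon_L/c_{2L}$. We have $y_1=1$, and $\sum\varepsilon_L/c_{2L}$ converges because $\alpha<3/2$. For large $\gamma$ it follows that $y_L^2\ge3/4$ for all $L$. Since $\varepsilon_L=o(c_L)$, the two inequalities also give

$$\bar F_L(y)\le\bar F_L^*-c_L\big(3/4-y^2-o(1)\big). \tag{4}$$

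(a) Take $n=L$, so that the constraint reads $y=0$, and measure values in units of $H/L$. Averaging the best solutions with means $\pm y_L$ shows that the LP value is at least $\bar F_L^*-\varepsilon_L$. By (4), the integer optimum is smaller by at least $(3/4-o(1))c_L$. This is a gap of $\Omega(n^{2-\alpha})$ in $f$.

By (1) and (4), the means $y(t)$ of the level sets of an optimal LP solution satisfy $\int y=0$ and $\int y^2\ge3/4-o(1)$. A variance is at most the square of half the range. So the fraction of fractional calls, which is half the range of $y$, is at least $\sqrt{3/4}-o(1)>4/5$.

(b) We reduce from minimum bisection, which is NP-hard [14]. Let the graph have edge set $E$ and a large even number $m$ of vertices. Put $\zeta=m^{-4}$ and $\xi=\zeta^2c_L/m^2$. Choose $L$ polynomial in $m$ so that $m\varepsilon_L\le\xi/10$. Place $m$ copies $H_v$ of $H$ side by side, so that $n=mL$, and let $y_v$ be the mean in copy $v$. For $\rho\in\{\zeta c_L,2\zeta c_L,\dots,c_L\}$, consider $L$ times the objective

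$$\sum_v\big(H_v/L+\rho y_v^2\big)+\xi\sum_{uv\in E}y_uy_v,\qquad\text{subject to }\sum_vy_v=0. \tag{5}$$

This instance has decay $(\alpha,12\gamma)$.

Let $z(\rho)$ be the largest value of $y^2$ at a maximizer of $\bar F_L(y)+\rho y^2$. For $\rho\ge0$ it is nondecreasing and lies in $[3/4,1]$. Hence one of our values of $\rho$ satisfies $z(\rho+\zeta c_L)-z(\rho-\zeta c_L)\le\zeta$. Fix this $\rho$ and write $z=z(\rho)$.

Let $\Delta(y)\geq 0$ be the amount by which $\bar F_L(y)+\rho y^2$ falls short of its maximum. Comparison with the maximizers for $\rho\pm\zeta c_L$ yields

$$|y^2-z|\le\zeta+\Delta(y)/(\zeta c_L). \tag{6}$$

Let $B^*$ be the minimum bisection width. Setting $y_v=\pm\sqrt z$ along an optimal bisection is feasible. So, with probability at least $1-m/L^2$, every feasible solution within $\xi/10$ of the optimum of (5) satisfies

$$0\le\sum_v\Delta(y_v)\le0.3\,\xi+\xi\Big(\sum_{uv\in E}y_uy_v-z(|E|-2B^*)\Big). \tag{7}$$

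The right side is at most $\xi m^2=\zeta^2c_L$. By (6), $\big||y_v|-\sqrt z\big|\le3\zeta$ for all $v$. As $\sum y_v=0$, the signs of the $y_v$ form a bisection. By (7), its width $B$ satisfies $2z(B-B^*)\le0.3+3\zeta m^2<1$, so $B=B^*$.

An error of $\xi/10$ in (5) corresponds to an error of $L\xi/20\ge5\sqrt n$ in $f$, which leaves room for rounding the data. We sample the noise, run the algorithm for each $\rho$, and keep the best bisection. □

The theorem also holds with an upper time limit in place of the equation, because adding $n^2$ to every $a_i$ makes that limit binding.

## 4. Tightness of the Node-Based Model

From now on the decay is $(3/2,\kappa)$ with an arbitrary constant $\kappa$. This covers every $\alpha\ge3/2$. When working with blocks, we pad $V$ with isolated calls up to the next power of two. We write $\varphi$ for the standard Gaussian density.

### 4.1. Calls That Depend on the Rest of the River

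Let $Q$ be a block of length $\ell$. Among the subsets $S$ of $Q$, let

- $S^-(t)$ maximize $f(S)+t|S|/\sqrt\ell$;
- $S^+(t)$ maximize $f(S)+R(S,V\setminus Q)+t|S|/\sqrt\ell$.

These sets correspond to making none or all of the calls outside $Q$. Put $Z_\theta(Q)=S^+(\theta)\setminus S^-(-\theta)$. This set depends only on the noise in $Q$. For a sub-block $Q'$, monotonicity gives

$$Z_\theta(Q)\cap Q'\subseteq Z_1(Q')\qquad\text{if }|Q'|\le\ell/\theta^2. \tag{8}$$

**Lemma 1.** *There is $\beta=\beta(\kappa)\in(0,1/4]$ such that $\mathbb E|Z_\theta(Q)|\le4\theta\ell^{1-\beta}$ for all $\theta\ge1$.*

*Proof.* It suffices to prove $\mathbb E|Z_1(Q)|\le2\ell^{1-\beta}$. The general bound then follows from (8) if $\theta^2\le\ell$, and is trivial otherwise. We use induction on $\ell$, for all vectors $a$ at once.

A constant $K\ge1$ depending only on $\kappa$ is specified below. Choose a power of two $\Gamma\ge\max\{(K+1)^2,2/\varphi(K)\}$. Then choose $\beta\le1/4$ with $\Gamma^\beta(1-\varphi(K)/2)\le1$. In particular $\Gamma^\beta\le2$, which settles the case $\ell\le\Gamma$.

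Let $\ell>\Gamma$, and put

$$\xi=\ell^{-1/2}\sum_{i\in Q}g_i,\qquad\psi(t)=\mathbb E\big[|Z_1(Q)|\,\big|\,\xi=t\big],\qquad\Theta=2\Gamma^\beta\ell^{1-\beta}.$$

*A pointwise bound.* Let $|Q'|\le\ell/\Gamma$. Given $\xi=t$, the noise on $Q'$ is Gaussian, with variance $1-|Q'|/\ell$ in one direction and variance one in the orthogonal directions. Its density is thus at most $1+1/\Gamma$ times that of a shifted standard Gaussian. The shift can be absorbed into $a$, so induction gives

$$\mathbb E\big[|Z_1(Q')|\,\big|\,\xi=t\big]\le(1+1/\Gamma)\,2|Q'|^{1-\beta}. \tag{9}$$

By (8), $\psi(t)\le(1+1/\Gamma)\Theta$ for every $t$.

*An integral bound.* Fix the noise orthogonal to $\xi$, and compute the sets $S^\pm$ with $\xi=0$. The objectives defining $S^+(t+1)$ and $S^-(t-1)$ differ by $\omega(S)=\sum_{i\in S}\omega_i$, where

$$\omega_i=R(\{i\},V\setminus Q)+2/\sqrt\ell\le(6\kappa+2)\,\mathrm{dist}(i,\mathbb Z\setminus Q)^{-1/2}.$$

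The difference of their optimal values therefore lies between $\omega(S^-(t-1))$ and $\omega(S^+(t+1))$. Its derivative in $t$ is $|S^+(t+1)\setminus S^-(t-1)|/\sqrt\ell$. Integrating and taking expectations gives

$$\int_{-K}^K\psi(t)\,dt\le\sqrt\ell\;\mathbb E\big[\omega(Z_{K+1}(Q))\,\big|\,\xi=0\big].$$

Divide $Q$ into $\Gamma$ equal blocks. Subdivide each of the two outer ones into blocks of lengths $1,1,2,4,\dots$, starting from the end of $Q$. By (8) and (9), the last expectation is at most

$$C\sum_{u=1}^{\Gamma}(\ell/\Gamma)^{1-\beta}(u\ell/\Gamma)^{-1/2}+C\sum_{2^j\le\ell}2^{j(1/2-\beta)}\le C'\,\Theta/\sqrt\ell .$$

Here $C'$ depends on $\kappa$ but not on $K$, $\Gamma$ or $\beta\le1/4$. We take $K=\max\{C',1\}$, so that $\int_{-K}^K\psi\le K\Theta$.

The two bounds together give

$$\mathbb E|Z_1(Q)|=\int\psi\varphi\le(1+1/\Gamma)\Theta-\varphi(K)(2K-K)\Theta\le(1-\varphi(K)/2)\Theta\le2\ell^{1-\beta}.\qquad\square$$

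### 4.2. Simultaneous Cheap Modifications

The next lemma bounds the probability that many blocks admit cheap modifications at once. It does not enumerate the modifications, whose number is exponential in $\ell$.

**Lemma 2.** *Fix disjoint blocks $Q_1,\dots,Q_k$ of length $\ell$, and let $1\le m\le\ell$ and $\theta\ge1$. Consider the event that there are disjoint sets $P_1,\dots,P_k\subseteq V\setminus S_0$ with*

$$|P_u\cap Q_u|\ge m,\qquad P_u\cap Q_v=\emptyset\ \ (v\ne u),\qquad d(P_u)\le\Delta:=\theta m^2\ell^{-3/2}.$$

*Its probability is at most $(C\theta^2\ell^{-\beta})^k$.*

*Proof.* Put $\xi_u=\ell^{-1/2}\sum_{i\in Q_u}g_i$ and condition on all noise orthogonal to these $k$ variables. Let $G(\xi)=\max f$ and $\nu_u(\xi)=|S_0\cap Q_u|$. Let $\mathcal E\subseteq\mathbb R^k$ be the set of $\xi$ for which the event occurs.

For an integer $z$, let $\zeta_u(z)=|S^+(z+1+2\theta)\setminus S^-(z)|$, computed in $Q_u$ with $\xi_u=0$. While $\xi_u\in[z,z+1+2\theta]$, the count $\nu_u$ stays in a fixed interval of length $\zeta_u(z)$, whatever the other coordinates are.

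Let $\xi\in\mathcal E$, and raise $\xi_u$ by $2\Delta\sqrt\ell/m\le2\theta$. Comparing the new optimum with $S_0\cup P_u$ shows that $\nu_u$ rises by at least $m/2$. Hence $\zeta_u(z_u)\ge m/2$ for $z_u=\lfloor\xi_u\rfloor$. The range of $\nu_u$ can therefore be covered by at most $4\zeta_u(z_u)/m$ intervals of length $m/2$. Sort the points of $\mathcal E$ into classes according to the $z_u$ and these intervals.

We show that each class is small. Let $\xi,\xi'$ belong to the same class and let $y\in[0,m]^k$. At $\xi$, add each $P_u$ to $S_0$ with probability $y_u/|P_u\cap Q_u|$. By (2), the loss is at most $k\Delta$. Evaluating this random set at $\xi'$ gives

$$G(\xi')\ge G(\xi)-k\Delta+\ell^{-1/2}(\xi'-\xi)\cdot(\nu(\xi)+y).$$

Add the same inequality with $\xi,\xi'$ exchanged and with $y'$ in place of $y$. Choose $y-y'=m\,\mathrm{sign}(\xi'-\xi)$. Since $|\nu_u(\xi)-\nu_u(\xi')|\le m/2$, we obtain

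$$\|\xi-\xi'\|_1\le4k\Delta\sqrt\ell/m.$$

An $\ell_1$-ball of radius $r$ has volume $(2r)^k/k!$, so each class has volume at most $(8e\Delta\sqrt\ell/m)^k$. The conditional probability of $\mathcal E$ is thus at most

$$\prod_{u=1}^k\Big(\frac{C\Delta\sqrt\ell}{m^2}\sum_{z\in\mathbb Z}\zeta_u(z)\max_{[z,z+1]}\varphi\Big).$$

We have $\max_{[z,z+1]}\varphi\le C\int_{z-1}^{z+2}\varphi$. Also $\zeta_u(z)\le|Z_{4\theta}(Q_u)|$ whenever $\xi_u\in[z-1,z+2]$. So the $u$-th sum is at most $C$ times the conditional expectation of $|Z_{4\theta}(Q_u)|$. These conditional expectations are independent for different $u$, and Lemma 1 completes the proof. □

### 4.3. Detachable Pieces

Put $\eta=n^{-2}$. A *piece* of a one-sided set $A$ is a nonempty intersection of $A$ with an interval. A piece $P$ is *detachable* if

$$d(A)-d(A\setminus P)=d(P)-R(P,A\setminus P)>\eta. \tag{10}$$

By (2), the quantity in (10) is superadditive over disjoint subsets of $A$. Let $N(A)$ be the maximum number of disjoint detachable pieces of $A$. If $d(A)\le\eta$, then $N(A)=0$.

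Let $\mathcal I$ be a family of blocks of length $2^h$, with union $W$. We say that $A$ is *concentrated on* $W$ in either of two cases:

- $A\subseteq W$;
- $W$ is a single block, and no block of that length contains more elements of $A$.

**Lemma 3.** *There are constants $h_0$ and $C$ with the following property. Fix $h_0\le h\le\lceil\log_2n\rceil$, a family $\mathcal I$ and an integer $M\ge1$, and put $q=h^C$. Except with probability $n^32^{|\mathcal I|}e^{-M/q}$, every one-sided set $A$ concentrated on $W$ with $|A\cap W|=M$ has at least $M/q$ disjoint detachable pieces of size at most $q$.*

*Proof.* Let $\delta=\beta/40$ and $p=1+2/\delta$, and let $h_0\ge2p/\delta$ be large.

*Step 1: choosing a scale.* Let $\nu(j,m)$ count the blocks of length $2^j$ in $W$ that contain at least $m$ elements of $A$. Choose integers $h_0\le j\le h$ and $m\ge1$ that maximize $\nu(j,m)\,m^{1-\delta}j^p$. Put $\ell=2^j$ and $k=\nu(j,m)$, and call these $k$ blocks *heavy*. Maximality gives

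$$km\le M=\sum_{m'=1}^{2^{h_0}}\nu(h_0,m')\le Bkm^{1-\delta},\qquad B:=\frac{(j/h_0)^p\,2^{\delta h_0}}{\delta}\le\frac{\ell^\delta}\delta. \tag{11}$$

Thus $m\le B^{1/\delta}$, and $Bm$ is bounded by a fixed power of $h$.

The heavy blocks and their ancestors of length at most $2^h$ form a binary forest. Again by maximality, its number of nodes is at most

$$k\sum_{i\ge j}(j/i)^p\le k\Big(1+\frac j{p-1}\Big)\le\delta jk.$$

Such a forest is described by its roots and two bits per node. For given $j$ and $k$, there are therefore at most $2^{|\mathcal I|}\ell^{2\delta k}$ possible families of heavy blocks.

*Step 2: cutting out pieces.* Let $Q_v$ be the $v$-th block of length $\ell$, and put

$$\Phi_u=\sum_v|A\cap Q_v|\,(1+|u-v|)^{-3/2}.$$

We claim that $\sum_{Q_u\subseteq W}\Phi_u\le CM$. This is immediate if $A\subseteq W$. In the other case, $W$ and its two neighbours contribute at most $CM$, and a block of length $2^h$ at offset $i\ge2$ contributes at most $M(i-1)^{-3/2}$.

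By (11), at least half of the heavy blocks have $\Phi_u\le CBm$. Keep at least $k/6$ of these whose indices agree modulo three.

For each kept $u$, the set $A'=A\cap(Q_{u-2}\cup\dots\cup Q_{u+2})$ has at most $C\Phi_u$ elements. By averaging, there is an interval $I_u$ with $Q_u\subseteq I_u\subseteq Q_{u-1}\cup Q_u\cup Q_{u+1}$ whose two bounding half-integers $c$ satisfy $\pi_c(A')\le C\Phi_u\ell^{-3/4}$.

Put $P_u=A\cap I_u$. Apply (3) within $A'$, and the definition of $\Phi_u$ outside $A'$. This gives

$$R(P_u,A\setminus P_u)\le C\Phi_u^2\ell^{-3/2}\le C\ell^{2\delta}m^2\ell^{-3/2}.$$

The constants in this step do not depend on $h_0$. The pieces $P_u$ are disjoint, and each has at most $CBm$ elements. Also $k\ge M/(Bm)$. If at least $k/12$ pieces are detachable, the conclusion therefore holds with a suitable $q=h^C$.

*Step 3: the union bound.* Otherwise, at least $k/12$ pieces satisfy $d(P_u)\le R(P_u,A\setminus P_u)+\eta$. Since $\eta\le\ell^{-3/2}$, the event of Lemma 2 occurs for their blocks, with $\theta=C\ell^{2\delta}$. For given $(j,m,k)$, the probability of this is at most

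$$2^{|\mathcal I|}\,\ell^{2\delta k}\,2^k\,\big(C\ell^{4\delta-\beta}\big)^{k/12}\le2^{|\mathcal I|}(C\ell^{-\delta})^k\le2^{|\mathcal I|}e^{-k},$$

provided $h_0$ is large. Summing over the two sides and all triples with $k\ge M/q$ proves the lemma. □

**Proposition 1.** *For every $r\ge1$, with probability at least $1-n^{-r}$, every one-sided set $A$ has both of the following properties.*

*(a) $|A|\le C\,(N(A)+r)\,\log n\,\log^C(|A|+2)$.*

*(b) Let $h_0\le h\le\lceil\log_2n\rceil$ and $q=h^C$. Let $M$ be the largest number of elements of $A$ in a block of length $2^h$. If $M\ge Cqr\log n$, then $A$ has at least $M/q$ disjoint detachable pieces of size at most $q$.*

*Proof.* Part (b) follows from Lemma 3 by a union bound over single blocks and values of $M$.

For (a), fix $M=|A|\ge2$ and $N=N(A)$, and let $A\subseteq V\setminus S_0$. We first show that $A$ is covered by one of a small number of families of blocks.

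*Long gaps.* Cut $A$ into clusters at all gaps of length at least $\Delta=CM^{14}$. Let $x_1<\dots<x_t$ be the first elements of the clusters. For the gap before cluster $u\geq2$, put $e_u=x_u-x_{u-1}\geq\Delta$. This gap has length at least $e_u/(2M)$. The total margin within $A$ that crosses it is therefore at most

$$\kappa M^2(2M/e_u)^{3/2}\le e_u^{-5/4}/4 .$$

For intervals, the packing number equals the piercing number. So we can mark at most $N$ clusters in such a way that every detachable piece meets a marked cluster. The marked clusters divide the long gaps into at most $N+1$ consecutive groups. In each group, call a gap with the largest $e_u$ the *root*.

For any other gap $u$, let $P_u$ be the union of the clusters between it and its root. This piece meets no marked cluster, so it is not detachable. Hence

$$d(P_u)\le e_u^{-5/4}/2+\eta\le e_u^{-5/4}.$$

Now fix $X=\{x_1,\dots,x_t\}$, the marks and the roots. These data determine the sets $X_u=X\cap P_u$. Condition on the noise outside $X$. For $Y\subseteq X$, write $g(Y)=\sum_{i\in Y}g_i$. The number $F(Y)=\max\{f(S):S\cap X=Y\}-g(Y)$ is then fixed. As $S_0\cap X=\emptyset$, we have

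$$0\le F(\emptyset)-F(X_u)-g(X_u)\le e_u^{-5/4}.$$

On each side of a root, the sets $X_u$ form a chain that grows by one element at a time, and different chains are disjoint. By successive conditioning, all these inequalities hold with probability at most $\prod e_u^{-5/4}$, where the product is over the non-root gaps.

There are at most $n^{C(N+1)}$ choices for $t$, $x_1$, the marks, the roots and their values $e_u$. Moreover $\sum_{e\ge\Delta}e^{-9/8}\le1$. So the probability that the non-root values can have product above $n^K$ is at most $n^{C(N+1)-K/8}$. Except with probability $n^{-r-4}$, we thus have

$$\prod_{u=2}^te_u\le n^{K'},\qquad K'=C(N+r). \tag{12}$$

*Applying Lemma 3.* Since $\sum_{e\ge\Delta}e^{-2}\le1/2$, at most $2n^{2K'+1}$ sequences $(x_u)$ satisfy (12). Each has $t\le1+K'\log n$.

Let $h\ge h_0$ be minimal with $2^h\ge\min\{M\Delta,n\}$, so that $h\le C\log M$. The blocks of length $2^h$ that contain some $x_u$, together with their right neighbours, cover $A$. Apply Lemma 3 to all these families. The total failure probability is at most $n^{C(N+r)}e^{-M/q}$.

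Suppose that $M/q$ exceeds a sufficiently large multiple of $(N+r)\log n$. Then this probability is below $n^{-r-4}$, and Lemma 3 gives $N\ge M/q>N$, a contradiction. A union bound over $M$, $N$ and the two sides proves (a). □

Put $s_r=Cr\log n\,\log^C(r\log n)$, with $C$ sufficiently large.

**Corollary 1.** *With probability at least $1-n^{-r}$, every $S$ with $f(S)\ge f(S_0)-\eta$ satisfies $|S\triangle S_0|\le s_r$.*

*Proof.* By (2), both $S\setminus S_0$ and $S_0\setminus S$ have loss at most $\eta$. They have no detachable pieces, so Proposition 1(a) applies with $N=0$. □

### 4.4. Fractional Variables

We allow the relaxation to contain variables $b$ for cargo to and from the two end ports, further continuous variables, and up to $n^2$ linear *side constraints*. The time constraint counts as a side constraint. The only random data are the $g_i$.

Dualizing the side constraints with multipliers $\mu$ leaves a problem in $(x,b)$ of the form (1), for a function $f_\mu$. Its pair coefficients $R_{ij}(\mu)$ are positive parts of affine functions of $\mu$. Each nominal linear coefficient $a_i(\mu)$ includes the cargo to and from the end ports, and is a maximum of four affine functions.

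**Theorem 2.** *For every fixed $\kappa$, with probability at least $1-1/n$, the following holds for all $r\ge1$ and all right-hand sides. Suppose some optimal multiplier vector $\mu$ has at most $r$ nonzero entries and satisfies $R_{ij}(\mu)\le\kappa|i-j|^{-3/2}$. Then every optimal solution has at most $Cs_r$ fractional $x_i$.*

*In particular, under decay $(3/2,\kappa)$, every optimal solution of every $\mathrm{LP}(\tau)$ has at most $\log n\,(\log\log n)^C$ fractional $x_i$.*

*Proof.* We may assume $r\le n$, and that all $|g_i|\le n/2$. Since $\sum_jR_{ij}(\mu)\le6\kappa$, clipping each $a_i(\mu)$ to $[-n,n]$ does not change the maximizers of $f_\mu$. Next, round the nominal coefficients down to multiples of $n^{-5}$. Every maximizer of $f_\mu$ is within $\eta$ of optimal for the rounded function.

For a given support of $\mu$, the rounded coefficients are determined by the signs of $n^{O(1)}$ affine functions in $r$ variables. There are $n^{O(r)}$ supports and sign patterns, and they do not depend on $g$. We can therefore apply Corollary 1, with $Cr$ in place of $r$, to all rounded functions at once.

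An optimal solution $x$ maximizes the Lagrangian. By (1), both $\{i:x_i=1\}$ and $\{i:x_i>0\}$ maximize $f_\mu$. Each is within $s_{Cr}$ elements of the maximizer of the rounded function. Their difference is the set of fractional calls.

For $\mathrm{LP}(\tau)$, we have $r=1$ and $R_{ij}(\mu)=R_{ij}$. □

With an upper time limit in place of the equation, one can drop the fractional calls and stay feasible. The integrality gap is then at most the value of $(\log n)^{1+o(1)}$ calls.

Theorem 2 also applies to the model $M_1^S$ of [3], with the end ports fixed and an upper limit on the turnaround time. Prices on capacity and time only lower the margins. By dual feasibility, prices on the balancing constraints raise the margin of a container by at most the storage cost at its origin plus the leasing cost at its destination. It suffices that the decay bound holds after these two costs are added to the margin per container.

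### 4.5. Properties of Optimal Solutions

Let $S(\lambda)$ maximize $f(S)-\lambda T(S)$. Let $\Lambda$ be the set of multiples of $n^{-4}$ within distance $n$ of some $a_i/T_i$, so that $|\Lambda|\le3n^6$. Let $s$ be an integer of order $\log n\,(\log\log n)^C$, with $C$ sufficiently large.

**Theorem 3.** *Assume decay $(3/2,\kappa)$ and $T_i\in\{1,\dots,\bar T\}$. With probability $1-O(n^{-2})$, the following holds for every $\tau$ and every optimal solution $S^*$ of $\mathrm{PS}(\tau)$. There is $\lambda\in\Lambda$ such that $X^*=S^*\triangle S(\lambda)$ satisfies $|X^*|\le Cs^2$, and*

$$|X^*\cap I|\le Cs\log^C(|I|+2)\quad\text{for every interval }I. \tag{13}$$

*Proof.* Assume that all $|g_i|\le n/2$, and that Proposition 1 and Corollary 1 hold with $r=9$ for every $\lambda\in\Lambda$.

As $\lambda$ runs through $\Lambda$, the set $S(\lambda)$ shrinks from $V$ to $\emptyset$. It can change only between values that are $n^{-4}$ apart. For such values, the maximizer for one is within $\eta$ of optimal for the other, so they differ in at most $s$ calls. Hence some $\lambda$ satisfies $|T(S(\lambda))-\tau|\le\bar Ts$.

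Measure losses with respect to $f-\lambda T$ and $S_0=S(\lambda)$. Put $U=S^*\setminus S_0$ and $D=S_0\setminus S^*$. Then

$$|U|\le\bar T(|D|+s),\qquad|D|\le\bar T(|U|+s). \tag{14}$$

*Exchange property.* We claim that there are no positive integers $p,p'$ such that $U$ has $p$ disjoint detachable pieces of time at most $p'$, and $D$ has $p'$ disjoint detachable pieces of time at most $p$.

Suppose otherwise. Let $0=u_0<\dots<u_p$ and $0=v_0<\dots<v_{p'}$ be the partial sums of their times, say with $u_p\le v_{p'}$. For each $i$, the least $v_j\ge u_i$ exceeds $u_i$ by one of $0,\dots,p-1$. Two of these $p+1$ differences coincide. This yields nonempty unions of pieces $P\subseteq U$ and $P'\subseteq D$ with equal times.

By superadditivity in (10), deleting them strictly lowers both $d(U)$ and $d(D)$. It thus lowers $d(U\cup D)=d(U)+d(D)+R(U,D)$ while preserving the total time. This contradicts the optimality of $S^*$.

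*Global bound.* Suppose that $2s'\le|A|\le(N(A)+1)s'$ for an integer $s'$. Then $N(A)\ge|A|/(2s')$, and so

$$A\text{ has at least }|A|/(4s')\text{ disjoint detachable pieces of size at most }4s'. \tag{15}$$

By Proposition 1(a), the inequality $|A|\le(N(A)+1)s'$ holds for $U$ and $D$ with $s'=\lceil\log^Cn\rceil$. The exchange property with $p=p'=4\bar Ts'$ gives $\min\{|U|,|D|\}<16\bar Ts'^2$. By (14), both sets have polylogarithmic size. Proposition 1(a) now permits $s'=s$, and the same argument gives $|U|,|D|\le Cs^2$.

*Local bound.* Let $h\ge h_0$, and take $q=h^C$ to be an integer. Suppose that a block of length $2^h$ contains more than $C'qs$ elements of $U$, where $C'$ is large. By Proposition 1(b), $U$ has at least $4\bar Ts$ disjoint detachable pieces of time at most $\bar Tq$.

By (14), $|D|\ge4\bar Tqs$. So by (15), $D$ has at least $\bar Tq$ disjoint detachable pieces of time at most $4\bar Ts$. This contradicts the exchange property.

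The same argument applies to $D$. Every interval is covered by two blocks of comparable length, so (13) follows. □

## 5. An Exact Algorithm

Enumerating the sets allowed by Theorem 3 takes quasi-polynomial time. To obtain polynomial time, we assemble $X^*$ from shorter intervals and keep only the best partial solutions.

Put $\rho(w)=(\log n)^{0.9}w^{-0.55}$. A *cut* is a half-integer between $1$ and $n$. A subset $X$ of an interval $I\subseteq V$ is *admissible* if $\pi_c(X)\le\rho(|I|)$ for each cut $c$ that bounds $I$. Given $S_0$, the *type* of $X$ is the pair $(|X|,T(S_0\triangle X))$.

**Algorithm.** For each $\lambda\in\Lambda$, compute $S_0=S(\lambda)$ and measure losses with respect to $f-\lambda T$. Process the intervals $I\subseteq V$ in order of increasing length:

1. If $|I|=1$, the candidates are $\emptyset$ and $I$. Otherwise, split $I$ into two intervals in every possible way. The candidates are all unions of a set stored for the left part with a set stored for the right part.
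2. For each type, store the $n^{13}$ admissible candidates of least loss, or all of them if there are fewer.

For each $\tau$, return the best set $S(\lambda)\triangle X$ of time $\tau$, over all $\lambda$ and all $X$ stored for $V$.

The running time is polynomial on every input, with an exponent that does not depend on $\kappa$.

**Lemma 4.** *With probability $1-O(n^{-2})$, the following holds for every $\lambda\in\Lambda$, every interval $I$ and every type. At most $n^{13}$ admissible sets of that type have loss within $\varepsilon=4\kappa\rho(|I|)^2$ of the least loss among such sets.*

*Proof.* Fix $\lambda$, the interval $I$ of length $w$, and the type. Call the sets in question *near-best*. If $w\le\log n$, there are at most $2^w\le n$ of them.

Let $w>\log n$. The event $\mathcal G$ that $\sum_{i\in I}|g_i|\le4w$ fails with probability at most $2^we^{-8w}\le n^{-7}$. Put $r=\sqrt{\varepsilon w}$.

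Fix sets $S$ and $X$. Consider the noise vectors in $\mathcal G$ for which $S_0=S$ and $X$ is near-best. For each $i\in I\setminus X$, add $\varepsilon/r$ to $g_i$ if $i\in S$, and subtract $\varepsilon/r$ otherwise. This translation lowers the Gaussian density by a factor of at most $e^{4r+\varepsilon}$.

After the translation, $S_0$ is still $S$, and the loss of each $Y\subseteq I$ has risen by $(\varepsilon/r)|Y\setminus X|$. The best admissible set $Y^*$ of the given type therefore satisfies $|Y^*\setminus X|\le r$. Hence

$$\Pr[\mathcal G,\ S_0=S,\ X\text{ near-best}]\le e^{4r+\varepsilon}\,\Pr[S_0=S,\ |Y^*\setminus X|\le r].$$

For given $Y^*$, at most $(w+1)^{2r}$ sets $X$ of the same size satisfy the last condition. Summing over $S$ and $X$, the expected number of near-best sets on $\mathcal G$ is at most $e^{4r+\varepsilon}(w+1)^{2r}$.

Now $r\le C(\log n)^{0.9}w^{-0.05}$ and $\varepsilon\le C(\log n)^{0.7}$, so this expectation is at most $n$. There are $O(n^{10})$ choices of $\lambda$, $I$ and the type, and at most $n^2$ events $\mathcal G$. Markov's inequality completes the proof. □

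**Theorem 4.** *Fix $\kappa$ and $\bar T$. For every instance with decay $(3/2,\kappa)$ and $T_i\in\{1,\dots,\bar T\}$, the algorithm solves $\mathrm{PS}(\tau)$ exactly for all feasible $\tau$, with probability $1-O(n^{-2})$.*

*Proof.* Assume the conclusions of Theorem 3 and Lemma 4. Fix $\tau$, and take $\lambda$ and $X^*$ from Theorem 3.

For an interval $I$ of length $w$, take the geometric mean of the bound (13), with weight $0.85$, and the trivial bound $w$, with weight $0.15$. This gives

$$|X^*\cap I|\le C(\log n)^{0.86}w^{0.2}.$$

Let $w\ge2$, and group the elements of $X^*$ by their distance from $I$. The average of $\pi_c(X^*)$ over the cuts inside $I$ is at most

$$C(\log n)^{0.86}\sum_{i\ge0}(2^iw)^{0.2-0.75}\le\rho(w).$$

Starting with $V$, split each interval at a cut where $\pi_c(X^*)$ is at most this average, until only single calls remain. Since $\rho$ is decreasing, every interval $I$ of the resulting tree satisfies $\pi_c(X^*)\le\rho(|I|)$ at each cut that bounds it. In particular, $X^*\cap I$ is admissible.

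Let $Y\subseteq I$ be admissible and of the same type as $X^*\cap I$. Replacing $X^*\cap I$ by $Y$ preserves the total time, so it cannot lower the loss. By (3), both $R(Y,X^*\setminus I)$ and $R(X^*\cap I,X^*\setminus I)$ are at most $2\kappa\rho(|I|)^2$. By (2),

$$d(X^*\cap I)\le d(Y)+4\kappa\rho(|I|)^2 .$$

By Lemma 4, $X^*\cap I$ is therefore stored whenever it is a candidate. Induction from the leaves of the tree shows that it is always a candidate. Hence $X^*$ is stored for $V$. □

**Corollary 2.** *Consider core instances of the BCSP with bounded integer stand-by times, perturbed call costs, and decay $(\alpha,\kappa)$ for fixed $\alpha\ge3/2$ and $\kappa$. With probability $1-O(1/n)$, a polynomial-time algorithm finds an optimal choice of calls, last port and turnaround time.*

*Proof.* Apply Theorem 4 once for each last port. Calls that are no longer optional remain in $V$ as isolated calls with prohibitive costs, so that $n$ is unchanged. Discard the routes that use them, and return the most profitable feasible route. □

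## 6. Conclusion

For uncapacitated barge routing with perturbed call costs and bounded integer stand-by times, one exponent governs both the integrality of the node-based relaxation and the complexity of exact optimization. If inland margins decay at least as fast as $d^{-3/2}$, any fixed amount of Gaussian noise makes the relaxation almost integral and the problem polynomially solvable, with high probability. Under any slower power law, both conclusions fail for sufficiently weak noise, the second unless NP = RP.

Three questions remain open:

- Does the exact algorithm extend to capacities that bind on many legs, or to container balancing? In both cases the profit is no longer supermodular in the set of calls.
- Is the branch-and-bound tree of the node-based model itself of polynomial size at and above the threshold?
- Can the bound on the number of fractional calls be reduced to $O(\log n)$?
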